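\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}

\title{A Short Proof of the Error Exponents of the Random Code Ensemble over the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan recently determined the average decoding error probabilities of the ensemble of all $(n,M)_q$ codes over the erasure channel, together with their error exponents, under unambiguous, list and maximum likelihood decoding. We give a short, self-contained proof of these results. A union bound, the pigeonhole principle and passage to a random subcode give one pair of inequalities, from which the exponents for fixed and for exponential list sizes follow by the same argument.
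\end{abstract}

\noindent\textbf{Keywords:} Error exponent, random code ensemble, erasure channel, list decoding, pigeonhole principle, random subcode.

\section{Introduction}
\subsection{Background}

The $q$-ary erasure channel erases each transmitted symbol independently with probability $\ep$ and delivers the others intact. All that the receiver learns is which codewords agree with the surviving symbols, so the performance of a decoder is governed by the number of these codewords.

Shen and Fu \cite{SF} studied the resulting error probabilities for random linear codes, and Chan, Fu and Xiong \cite{CFX} did so for random parity-check matrices. Chan \cite{Chan} then treated the ensemble of all codes of a given length and size, obtaining exact formulas and error exponents. His derivation of the exponents rests on asymptotic expansions of binomial coefficients. It distinguishes four ranges of the number of erasures for fixed list size and five for exponential list size, and it borrows an optimization from \cite{CFX}.

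When the codewords are drawn independently, so that they may repeat, the same exponents have a longer history. For fixed list size, the upper bound on the error probability is an exercise in Gallager's book \cite[Exercise 5.20]{Gallager}; its form for the erasure channel is recorded in \cite{CFX}. Its exponent was shown to be exact by Gallager \cite{Gallager73} for list size one and by D'yachkov \cite{Dyachkov} in general. The closest work to ours in method is that of Merhav \cite{Merhav}, on independent codewords of fixed composition. He derives one upper bound for all list sizes from the Chernoff bound. For fixed list size he matches it by splitting the types into two ranges and bounding a binomial tail from below in each. For exponential list size he appeals to the sphere-packing bound of Shannon, Gallager and Berlekamp \cite{SGB}.

In this paper one counting argument supplies the lower bound for both kinds of list size. A large enough code overflows the list at least half of the time, by the pigeonhole principle. A smaller random code is a random subcode of the large one, so it overflows too, provided that $L$ of the offending codewords are retained. We need no Stirling formula, concentration inequality or converse theorem, and there is no optimization problem to solve.

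\subsection{Statement of Main Results}

Fix a prime power $q$ and $0<\ep<1$. An $(n,M)_q$ code is an $M$-element subset of $\F_q^n$. Let $\C$ be the ensemble in which all such codes are equally likely. We write $P_{\mathrm{ud}}$, $P_{\mathrm{ld}}$ and $P_{\mathrm{mld}}$ for its average probabilities of unsuccessful decoding under the three principles recalled in Section \ref{Pre}. Put
$$b_i:=\binom{n}{i}\ep^i(1-\ep)^{n-i},\qquad
A_{i,j}:=\frac{\binom{q^i-1}{j-1}\binom{q^n-q^i}{M-j}}{\binom{q^n-1}{M-1}}.$$
The first two theorems are the main results of \cite{Chan}.

\begin{theorem}[{\cite[Theorem 1]{Chan}}]\label{Exact}
For $1\le M\le q^n$ and every list size $L\ge1$,
\begin{align*}
P_{\mathrm{ud}}(\C,\ep)&=\sum_{i=1}^n(1-A_{i,1})\,b_i,\\
P_{\mathrm{ld}}(\C,L,\ep)&=\sum_{i=1}^n\sum_{j=L+1}^M A_{i,j}\,b_i,\\
P_{\mathrm{mld}}(\C,\ep)&=\sum_{i=1}^n\sum_{j=2}^M(1-j^{-1})A_{i,j}\,b_i.
\end{align*}
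\end{theorem}

The \emph{error exponent} of a sequence of probabilities $P_n$ is $-\lim_{n\to\infty}n^{-1}\log_qP_n$. For $0<u<1$ and $\rho\ge0$, put
$$D(u):=(1-u)\log_q\frac{1-u}{\ep}+u\log_q\frac{u}{1-\ep},\qquad
r_\rho:=\frac{1-\ep}{1-\ep+q^\rho\ep}.$$
As $\rho$ grows, $r_\rho$ decreases continuously from $r_0=1-\ep$ to $r_\infty:=0$.

\begin{theorem}[{\cite[Theorem 2]{Chan}}]\label{Errexp}
Fix $R\in(0,1)$ and let $M=q^{Rn}$. (Here and below, sizes that are not integers may be rounded either way.) The following error exponents exist and have the stated values.
\begin{enumerate}
\item Under unambiguous and maximum likelihood decoding,
$$T_{\mathrm{ud}}(\ep)=T_{\mathrm{mld}}(\ep)=\begin{cases}
0&(1-\ep\le R<1)\\
D(R)&(r_1<R<1-\ep)\\
1-R-\log_q(1-\ep+q\ep)&(0<R\le r_1).
\end{cases}$$
\item Under list decoding with fixed list size $L\ge1$,
$$T_{\mathrm{ld}}(L,\ep)=\begin{cases}
0&(1-\ep\le R<1)\\
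D(R)&(r_L<R<1-\ep)\\
L(1-R)-\log_q(1-\ep+q^L\ep)&(0<R\le r_L).
\end{cases}$$
\item Under list decoding with list size $q^{\lambda n}$, where $\lambda\in(0,R)$ is fixed,
$$\widetilde T_{\mathrm{ld}}(\lambda,\ep)=\begin{cases}
0&(\min\{1-\ep+\lambda,1\}\le R<1)\\
D(R-\lambda)&(\lambda<R<\min\{1-\ep+\lambda,1\}).
\end{cases}$$
\end{enumerate}
\end{theorem}

We obtain all three statements from the next one, which also allows the list size to tend to infinity subexponentially.

\begin{theorem}\label{Unified}
Let $M\le q^n$ and $L$ be positive integers depending on $n$. Suppose that $M/L=q^{rn+o(n)}$ for some $r\in(0,1)$, and that $L\to\ell\in\{1,2,\dots\}\cup\{\infty\}$. Then $P_{\mathrm{ld}}(\C,L,\ep)=q^{-nT+o(n)}$, where
\begin{equation}\label{T}
T=\begin{cases}
0&(r_0\le r<1)\\
D(r)&(r_\ell<r<r_0)\\
\ell(1-r)-\log_q(1-\ep+q^\ell\ep)&(0<r\le r_\ell).
\end{cases}
\end{equation}
The third range is empty when $\ell=\infty$.
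\end{theorem}

The simplification lies in the lower bound of Lemma \ref{Key} below, and its ingredients are classical. The pigeonhole step is the sphere-packing argument in its simplest form. Transferring a crude count to a random subset is a familiar device in combinatorics, seen for instance in the probabilistic proof of the crossing lemma \cite{AZ}. Our upper bound follows Gallager \cite{Gallager} and has the same form as \cite[Theorem 1]{Merhav}. Our proof of Theorem \ref{Exact} is Chan's count, phrased as a conditional distribution.

Section \ref{Pre} fixes the notation and proves two elementary estimates. Section \ref{Pthm1} proves Theorem \ref{Exact}, and Section \ref{Pthm2} proves Theorems \ref{Unified} and \ref{Errexp}.

\section{Preliminaries}\label{Pre}
\subsection{Three Decoding Principles}

Draw a code $C$ from $\C$ and send a uniformly chosen codeword $\mathbf c\in C$. The set $E$ of erased positions is independent of $(C,\mathbf c)$, and $\P(\#E=i)=b_i$. Call a word of $\F_q^n$ a \emph{rival} of $\mathbf c$ if it differs from $\mathbf c$ but agrees with it outside $E$. Let $N$ be the number of rivals that belong to $C$, so that exactly $N+1$ codewords fit the received word.

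\emph{List decoding} with list size $L$ fails when more than $L$ codewords fit. \emph{Unambiguous decoding} is the case $L=1$. \emph{Maximum likelihood decoding} guesses uniformly among the codewords that fit. Thus
\begin{equation}\label{Def}
P_{\mathrm{ud}}(\C,\ep)=\P(N\ge1),\quad
P_{\mathrm{ld}}(\C,L,\ep)=\P(N\ge L),\quad
P_{\mathrm{mld}}(\C,\ep)=\E\Big[1-\frac1{N+1}\Big].
\end{equation}

\subsection{Two Elementary Estimates}

Let $2L\le M\le B$, and draw a uniformly random $(M-1)$-subset from a set of size $B-1$. It contains $L$ prescribed elements with probability
$$\pi(B):=\prod_{j=1}^L\frac{M-j}{B-j}.$$
Every factor lies between $M/(2B)$ and $M/B$, so
\begin{equation}\label{Sample}
\Big(\frac{M}{2B}\Big)^L\le\pi(B)\le\Big(\frac MB\Big)^L.
\end{equation}

The second estimate is standard \cite[Section 11.1]{CT}: for $0<i<n$,
\begin{equation}\label{Type}
b_i\ge\frac{q^{-nD(1-i/n)}}{n+1}.
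\end{equation}
To see it, put $t=i/n$ and $a_j=\binom njt^j(1-t)^{n-j}$, so that $b_i=q^{-nD(1-t)}a_i$. The ratio $a_j/a_{j-1}=\frac{(n-j+1)i}{j(n-i)}$ exceeds $1$ exactly when $j\le i$. Hence $a_i$ is the largest of the $n+1$ numbers $a_0,\dots,a_n$, whose sum is $1$.

\section{Proof of Theorem \ref{Exact}}\label{Pthm1}

Condition on $\mathbf c$ and on $E$, and let $i=\#E$. Then $C\setminus\{\mathbf c\}$ is a uniformly random $(M-1)$-subset of the $q^n-1$ other words. Of these, $q^i-1$ are rivals and $q^n-q^i$ are not. Therefore
\begin{equation}\label{Law}
\P(N=j-1\mid\mathbf c,E)=A_{i,j}\qquad(1\le j\le M).
\end{equation}
Substituting this into (\ref{Def}) gives the three formulas; the term $i=0$ drops out because then $N=0$. \qed

\section{Proof of Theorem \ref{Errexp}}\label{Pthm2}
\subsection{A Given Number of Erasures}

By (\ref{Law}), $\P(N\ge L\mid E)$ depends only on $i=\#E$. Call it $p_i$, so that
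$$P_{\mathrm{ld}}(\C,L,\ep)=\sum_{i=0}^nb_ip_i.$$
We compare $p_i$ with
$$x_i:=\frac{M}{Lq^{n-i}},$$
the average number of codewords per value of the unerased symbols, divided by the list size.

\begin{lemma}\label{Key}
Let $2L\le M\le q^n$ and $0\le i\le n$. Then
\begin{enumerate}
\item $p_i\le\min\{1,ex_i\}^L$;
\item $p_i\ge\frac12\min\{1,x_i/4\}^L$, provided that $q^i\ge2L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $E$ with $\#E=i$.

1. Take a union bound over the sets of $L$ rivals of $\mathbf c$. By (\ref{Sample}) and $L!\ge(L/e)^L$,
$$p_i\le\binom{q^i-1}{L}\pi(q^n)\le\frac{q^{iL}}{L!}\Big(\frac M{q^n}\Big)^L\le(ex_i)^L.$$

2. Put $B:=\max\{M,2Lq^{n-i}\}$, which is at most $q^n$ by hypothesis. Draw a uniformly random $(n,B)_q$ code $C'$ and a uniformly random $\mathbf c\in C'$. Form $C$ from $\mathbf c$ and a uniformly random $(M-1)$-subset of $C'\setminus\{\mathbf c\}$. This construction is invariant under all permutations of the set $\F_q^n$, so $(C,\mathbf c)$ has the same distribution as in Section \ref{Pre}.

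Sort the words of $C'$ into $q^{n-i}$ classes according to their symbols outside $E$. The classes with at most $L$ members together hold at most $Lq^{n-i}\le B/2$ words. So, with probability at least $1/2$, the word $\mathbf c$ lies in a larger class and has at least $L$ rivals in $C'$. Given such a pair $(C',\mathbf c)$, fix $L$ of these rivals. They all belong to $C$ with probability $\pi(B)$, whence $p_i\ge\pi(B)/2$. If $B=M$, then $\pi(B)=1$. Otherwise (\ref{Sample}) gives $\pi(B)\ge(M/(2B))^L=(x_i/4)^L$.
\end{proof}

\subsection{Both List-Size Regimes}

\begin{proof}[Proof of Theorem \ref{Unified}]
In the three ranges of (\ref{T}), respectively, take $\rho=0$, the solution $\rho\in(0,\ell)$ of $r_\rho=r$, and $\rho=\ell$. This $\rho$ is finite and independent of $n$. We take $n$ so large that $2L\le M$ and $\rho\le L$, and that $L=\ell$ if $\ell$ is finite.

Put $Z:=1-\ep+q^\rho\ep$ and $u:=r_\rho\in(0,1)$. Since $u/(1-\ep)=1/Z$ and $(1-u)/\ep=q^\rho/Z$, we have $D(u)=\rho(1-u)-\log_qZ$. Hence
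\begin{equation}\label{Both}
\rho(1-r)-\log_qZ=D(u)+\rho(u-r).
\end{equation}
The common value is $T$: read the left side in the first and third ranges, and the right side in the second, where $u=r$.

\medskip
\noindent\textbf{Upper bound.} As $0\le\rho\le L$, we have $\min\{1,z\}^L\le z^\rho$ for all $z>0$. Statement 1 of Lemma \ref{Key} and the binomial theorem give
$$P_{\mathrm{ld}}(\C,L,\ep)\le\sum_{i=0}^nb_i(ex_i)^\rho=\Big(\frac{eM}{Lq^n}\Big)^\rho Z^n=q^{-nT+o(n)},$$
by the left side of (\ref{Both}).

\medskip
\noindent\textbf{Lower bound.} We keep a single term $b_ip_i$. Put $y:=q^{n(r-u)}$. In the first range $y\ge1$ and $\rho=0$; in the second $y=1$; in the third $y\le1$ and $\rho=L$. In each of them,
$$\min\{1,y\}^L=y^\rho.$$
Let $i$ be the least integer with $x_i\ge4y$. Then $x_i<4qy$, and $x_i=q^{i-n+rn+o(n)}$, so $i/n\to1-u$. In particular, $0<i<n$ for large $n$.

We also have $q^i\ge2L$ for large $n$. If $\ell$ is finite, this holds because $i\to\infty$. If $\ell=\infty$, the third range is empty, so $y\ge1$ and $q^i\ge Mq^{i-n}=Lx_i\ge4L$.

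Statement 2 of Lemma \ref{Key} therefore gives $p_i\ge y^\rho/2$. Combining this with (\ref{Type}),
$$P_{\mathrm{ld}}(\C,L,\ep)\ge b_ip_i\ge\frac{q^{-n[D(1-i/n)+\rho(u-r)]}}{2(n+1)}=q^{-nT+o(n)},$$
by the continuity of $D$ and the right side of (\ref{Both}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Errexp}]
Statement 2 is Theorem \ref{Unified} with $r=R$ and $\ell=L$. Statement 3 is Theorem \ref{Unified} with $r=R-\lambda$ and $\ell=\infty$. Finally, $1-1/(N+1)$ vanishes for $N=0$ and lies in $[1/2,1]$ otherwise. So, as observed in \cite{CFX,Chan}, we get from (\ref{Def}) that
$$\tfrac12P_{\mathrm{ld}}(\C,1,\ep)\le P_{\mathrm{mld}}(\C,\ep)\le P_{\mathrm{ud}}(\C,\ep)=P_{\mathrm{ld}}(\C,1,\ep).$$
Statement 1 thus follows from Statement 2 with $L=1$.
\end{proof}

\begin{remark}
The upper bound above is valid for every finite $\rho\in[0,\ell]$, and the lower bound shows that our choice is the best one. Hence $T$ is the maximum of $\rho(1-r)-\log_q(1-\ep+q^\rho\ep)$ over these $\rho$. This is Gallager's list decoding exponent at rate $r$ when $\ell$ is finite, and the sphere-packing exponent at rate $r$ when $\ell=\infty$; compare \cite{Merhav}. The slope $-L$ at low rates comes from the cost $\pi(B)$ of retaining $L$ rivals in the subcode.
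\end{remark}

\end{document}
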